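# A Short Proof of Convergence for Learning with Bandit Feedback in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the theorem of Cohen, Héliou and Mertikopoulos that exponential weights converges almost surely to equilibrium in generic potential games. One argument covers the *semi-bandit case*, the *bandit case* with fixed or vanishing exploration, and the quasi-exponential rate. The idea is to subtract a moving average of the noise from the players' scores, after which each sample path can be treated deterministically. The only probabilistic limit theorem needed is the convergence of nonnegative supermartingales. The proof also allows more step-size sequences. In particular, it removes the restriction on the step-size exponent under vanishing exploration, confirming the authors' conjecture that their condition can be relaxed.

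## 1 Introduction

A Nash equilibrium is a more credible prediction if players can reach it without knowing the game. Cohen, Héliou and Mertikopoulos [1] showed that this is possible in generic potential games. If every player runs the *exponential weights* (EW) algorithm, the mixed strategies converge with probability 1, even when each player sees only their own realized payoff.

The algorithm takes two lines to write down, but its analysis is much longer. In [1], play is shown to be an asymptotic pseudotrajectory of the replicator dynamics, and Benaïm's theory of limit sets [2] gives convergence to a rest point. The noise is controlled three times: by the Borel–Cantelli lemma in a Taylor remainder, by Burkholder's inequality over time windows, and by a martingale law of large numbers to identify the limit. The whole argument is then repeated for vanishing exploration. This prompts the following question:

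> *Can the convergence of exponential weights be read directly from the recursion for the scores?*

**Paper outline and summary of results.** We show that it can. Subtracting a vanishing correction from the scores turns the noise into an $o(1)$ error. The corrected recursion then yields two things:

*a*) convergence of play, by a first-order expansion of the potential;

*b*) the equilibrium property and the rate, by summation.

We use no differential equation and no stochastic approximation theorem. Section 3 treats semi-bandit feedback and Section 4 treats bandit feedback, with results numbered as in [1]. The complete convergence proofs are in Appendices A and B.

The statements printed in [1] need three clarifications.

- The proofs in [1] use "generic" to mean that the game, perturbed by the exploration factor $\varepsilon$, has finitely many restricted equilibria. We take this as the definition. For almost every potential game, it holds for $\varepsilon=0$ and for all but finitely many other $\varepsilon$.
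- An $\varepsilon$-pure limit is guaranteed to come from a strict equilibrium of the *unperturbed* game only for small $\varepsilon$, as the proof in [1] assumes.
- The three conditions printed for vanishing exploration are incompatible. We need only one of them.

Appendix C justifies the first two points with counterexamples to the broader readings. The convergence proofs do not depend on it.

**Related work.** Multiplicative updates in potential games were studied by Kleinberg et al. [3] and Palaiopanos et al. [4], and a penalized bandit variant by Coucheney et al. [5]. The closest work to ours is [1]. The later framework of Mertikopoulos et al. [6] covers many more algorithms, and its results for potential games also go through the limit sets of a mean dynamics. D'Andrea et al. [7] analyze EW with constant step-sizes. Anagnostides et al. [8] prove convergence without genericity for noiseless, continuous-time learning with Euclidean regularization.

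Our ingredients are classical. Controlling noise through its moving average goes back to Ljung [9] and was developed by Wang et al. [10]. Lemma 5 is a result of this kind, proved with the supermartingale device of Robbins and Siegmund [11]; see Nguyen et al. [12] for sharper step-size conditions under bounded moments. Lemma 6 is a crossing argument of the type used by Delyon [13] and by Bertsekas and Tsitsiklis [14]. The variance formula for the growth of the potential is standard [1, 15], as is the use of score differences to identify a limit [1, 7]. Our contribution is to apply the averaging to the scores, before the logit map. There the noise is additive, so a single estimate serves every part of the theorem.

## 2 The setup

### 2.1 Game-theoretic preliminaries

Consider a finite game $\Gamma$ with players $i=1,\dots,N$, action sets $\mathcal A_i$, and payoffs $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. Payoffs extend multilinearly to the space $\mathcal X$ of mixed profiles, and we identify pure actions with vertices. The *payoff vector* $v_i(x)$ has components $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$. We say that $\Gamma$ is a *potential game* [16] if some $f\colon\mathcal A\to\mathbb R$, extended in the same way, satisfies

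$$u_i(x_i;x_{-i})-u_i(x_i';x_{-i})=f(x_i;x_{-i})-f(x_i';x_{-i})\quad\text{for all } i,\ x_i,\ x_i',\ x_{-i}.\tag{2.1}$$

A profile $x$ is a *$\delta$-equilibrium* if $u_i(x)\ge\max_\alpha v_{i\alpha}(x)-\delta$ for all $i$. For $\delta=0$ it is a *Nash equilibrium*, called *strict* if every player's best reply is unique. A profile $x$ is a *restricted equilibrium* if, for each $i$, all actions in the support of $x_i$ have the same payoff $v_{i\alpha}(x)$.

We call a game *generic* if it has finitely many restricted equilibria. Set

$$D=\max_i(\max u_i-\min u_i),\qquad \Delta=\min_{i,\ \alpha\ne\alpha',\ \alpha_{-i}}|u_i(\alpha;\alpha_{-i})-u_i(\alpha';\alpha_{-i})|.$$

A generic game has $\Delta>0$, because a tie would produce a whole edge of restricted equilibria. In particular, its pure Nash equilibria are strict.

### 2.2 The exponential weights algorithm

Let $\mathrm{unif}_i$ be the uniform distribution on $\mathcal A_i$. Define the *logit map* $\Lambda$ and the *exploration map* $P_\varepsilon$ by

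$$\Lambda_{i\alpha}(y)=\frac{e^{y_{i\alpha}}}{\sum_{\alpha'}e^{y_{i\alpha'}}},\qquad P_\varepsilon(z)_i=\varepsilon\,\mathrm{unif}_i+(1-\varepsilon)z_i .$$

Starting from arbitrary scores $Y(0)$, the algorithm is

$$Z(n)=\Lambda(Y(n)),\qquad X(n)=P_{\varepsilon_n}(Z(n)),\qquad Y(n+1)=Y(n)+\gamma_{n+1}\hat v(n+1).\tag{EW}$$

Given the history $\mathcal F_{n-1}$, the players draw their actions $\alpha_i(n)\sim X_i(n-1)$ independently and obtain payoff estimates $\hat v_i(n)$. Throughout, $\gamma_n>0$, $\gamma_n\to0$ and $\tau_n=\sum_{k\le n}\gamma_k\to\infty$. We omit the trivial case $\varepsilon_n\equiv1$, in which play is constant.

For $\varepsilon\in[0,1)$, let $\Gamma_\varepsilon$ be the game with payoffs $u_i\circ P_\varepsilon$. It has potential $f\circ P_\varepsilon$, and $\Gamma_0=\Gamma$. Write $w=v\circ P_\varepsilon$. In $\Gamma_\varepsilon$, player $i$'s gain from switching to $\alpha$ at the profile $z$ is

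$$(1-\varepsilon)\big[w_{i\alpha}(z)-\langle w_i(z),z_i\rangle\big].\tag{2.2}$$

The rest points of the perturbed replicator dynamics of [1] are the images under $P_\varepsilon$ of the restricted equilibria of $\Gamma_\varepsilon$. Hence genericity of $\Gamma_\varepsilon$ is exactly the finiteness property used in [1, Propositions 11 and 19].

## 3 Learning with semi-bandit feedback

### 3.1 The model

Here each player observes $\hat v_i(n)=v_i(\alpha(n))+\xi_i(n)$. For some $q>2$ and $A>0$, the errors satisfy the following almost surely:

1. *Zero mean:* $\mathbb E[\xi_i(n)\mid\mathcal F_{n-1}]=0$. (H1)
2. *Tame tails:* $\mathbb P(\|\xi_i(n)\|_\infty^2\ge t\mid\mathcal F_{n-1})\le A/t^q$ for all $t>0$. (H2)

The analysis uses only one property of the total noise $U(n)=\hat v(n)-v(X(n-1))$. For some $p\ge2$ and some constants $m_n$,

$$\mathbb E[U(n)\mid\mathcal F_{n-1}]=0,\qquad \mathbb E[\|U(n)\|^p\mid\mathcal F_{n-1}]\le m_n,\qquad \sum_n\gamma_n^{1+p/2}m_n<\infty.\tag{M}$$

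This is the moment condition of [2, Proposition 4.2] and [1, Lemma 13].

### 3.2 Convergence analysis

The main theorem is as follows. Its range of step-sizes contains the range $\beta\in(1/q,1]$ of [1].

**Theorem 1.** *Let $\Gamma$ be a potential game. Run* (EW) *with i) semi-bandit feedback satisfying* (H1) *and* (H2)*; ii) a fixed exploration factor $\varepsilon\in[0,1)$ for which $\Gamma_\varepsilon$ is generic; and iii) step-sizes $\gamma_n\propto n^{-\beta}$ with $\beta\in(1/(q+1),1]$. Then, almost surely:*

1. *$X(n)$ converges to an $\varepsilon D$-equilibrium of $\Gamma$.*
2. *If the limit is $P_\varepsilon(\hat\alpha)$ for a pure profile $\hat\alpha$, then $\hat\alpha$ is a strict equilibrium of $\Gamma_\varepsilon$, and there are (random) $b,c>0$ such that*
$$X_{i\hat\alpha_i}(n)\ge1-\varepsilon-be^{-c\tau_n}\quad\text{for all } i,n.\tag{3.1}$$
*If also $\Gamma$ is generic and $\varepsilon<\Delta/(2ND)$, then $\hat\alpha$ is a strict equilibrium of $\Gamma$.*

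**Corollary 2.** *For $\varepsilon=0$, $X(n)$ converges almost surely to a Nash equilibrium. If this limit is a pure profile $\hat\alpha$ and $\beta<1$, then $X_{i\hat\alpha_i}(n)\ge1-be^{-cn^{1-\beta}}$ for some $b,c>0$.*

*Sketch of the proof.* Form the moving average

$$R(n)=(1-\gamma_n)R(n-1)+\gamma_nU(n),\qquad R(0)=0.\tag{3.2}$$

The noise $U(n+1)$ cancels from the increments of the corrected scores $y_n=Y(n)-R(n)$:

$$y_{n+1}-y_n=\gamma_{n+1}\big[v(X(n))+R(n)\big].\tag{3.3}$$

Under (M), $R(n)\to0$. Along the corrected sequence, the potential therefore eventually increases at *every* step taken away from the restricted equilibria. This forces convergence of play to a point $x^*$. Summing (3.3) gives $Y(n)/\tau_n\to v(x^*)$, so the weight of each suboptimal action decays exponentially in $\tau_n$. The full proof is in Appendix A. □

## 4 Payoff-based learning: the bandit case

Suppose now that players see only their realized payoffs and use the estimator

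$$\hat v_{i\alpha}(n)=\frac{\mathbb 1(\alpha_i(n)=\alpha)}{X_{i\alpha}(n-1)}\,u_i(\alpha(n)).\tag{4.1}$$

Since actions are drawn independently, $\mathbb E[\hat v(n)\mid\mathcal F_{n-1}]=v(X(n-1))$.

**Theorem 3.** *Let $\Gamma$ be a potential game. Run* (EW) *with i) the estimator* (4.1)*; ii) a fixed $\varepsilon\in(0,1)$ for which $\Gamma_\varepsilon$ is generic; and iii) $\gamma_n\propto n^{-\beta}$ with $\beta\in(0,1]$. Then the conclusions of Theorem 1 hold.*

*Proof.* We have $X_{i\alpha}\ge\varepsilon/|\mathcal A_i|$, so $\xi(n)=\hat v(n)-v(\alpha(n))$ is bounded. It satisfies (H1), and (H2) for every $q$. Apply Theorem 1. □

Exact equilibria are reached by letting the exploration vanish.

**Theorem 4.** *Let $\Gamma$ be a generic potential game. Run* (EW) *with i) the estimator* (4.1)*; ii) $\gamma_n\propto n^{-\beta}$ with $\beta\in(0,1]$; and iii) positive exploration factors $\varepsilon_n\downarrow0$ such that*

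$$\sum_n\frac{\gamma_n^{1+p/2}}{\varepsilon_n^{\,p-1}}<\infty\quad\text{for some }p\ge2.\tag{4.2}$$

*Then $X(n)$ converges almost surely to a Nash equilibrium of $\Gamma$.*

The proof, in Appendix B, consists of checking (M). We end the section with two comparisons.

First, Theorem 4 of [1] assumes $\beta>1/2$ and

$$\gamma_n/\varepsilon_n^2\to0,\qquad \sum_n\gamma_n^2/\varepsilon_n<\infty,\qquad (\varepsilon_n-\varepsilon_{n+1})/\gamma_n^2\to0.$$

The third condition gives $\varepsilon_n=o(\sum_{k\ge n}\gamma_k^2)=o(n\gamma_n^2)$, which contradicts the second. This is evidently a misprint, since the appendix of [1] has $\gamma_{n+1}$ in the last denominator. The second condition alone is (4.2) with $p=2$, so our statement contains the intended one.

Second, let $\varepsilon_n\propto n^{-a}$ with $0<a<\beta/2$. The terms of (4.2) are of order $n^{-\beta-a-p(\beta/2-a)}$, so the series converges for large $p$. Every $\beta\in(0,1]$ is therefore admissible, which confirms the conjecture at the end of [1, Section 4].

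## 5 Conclusion and perspectives

The convergence results of [1] all follow from the identity (3.3) and the fact that $R(n)\to0$. The feedback model enters only through the moment condition (M). As in [1], the rate is asymptotic: we give no bound on the random constant $b$. Estimating that constant, and finding the noise models under which genericity can be dropped, are natural next questions.

## A Learning with semi-bandit feedback

We prove Theorem 1 in three steps:

1. The moving average of the noise vanishes (Lemma 5).
2. A sequence that climbs a function away from finitely many points converges (Lemma 6).
3. The corrected scores give such a sequence, and its limit is an equilibrium (Proposition 7).

**Lemma 5.** *Under* (M)*, $R(n)\to0$ almost surely.*

*Proof.* Fix a coordinate, and write $R_n$ and $U_n$ for its values. Taylor's formula for $|\cdot|^p$ gives a constant $C=C(p)$ such that, for all real $a,b$,

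$$|a+b|^p\le|a|^p+p|a|^{p-2}ab+C|a|^{p-2}b^2+C|b|^p .$$

Let $0<\gamma\le1$. The third term is at most $\gamma|a|^p$ if $Cb^2\le\gamma a^2$, and at most $C^{p/2}\gamma^{1-p/2}|b|^p$ otherwise. Hence, with $K=C+C^{p/2}$,

$$|a+b|^p\le(1+\gamma)|a|^p+p|a|^{p-2}ab+K\gamma^{1-p/2}|b|^p .$$

For $n$ large enough that $\gamma_n\le1$, take $\gamma=\gamma_n$, $a=(1-\gamma_n)R_{n-1}$ and $b=\gamma_nU_n$. The middle term has conditional mean zero, and $(1+\gamma)(1-\gamma)^p\le1-\gamma$. Thus

$$\mathbb E[|R_n|^p\mid\mathcal F_{n-1}]\le(1-\gamma_n)|R_{n-1}|^p+K\gamma_n^{1+p/2}m_n .$$

It follows that

$$|R_n|^p+\sum_{k\le n}\gamma_k|R_{k-1}|^p+K\sum_{k>n}\gamma_k^{1+p/2}m_k$$

is a nonnegative supermartingale for large $n$, so it converges almost surely. The first sum is then increasing and bounded, and the second tends to $0$. So $|R_n|^p$ converges and $\sum_k\gamma_k|R_{k-1}|^p<\infty$. Since $\sum_k\gamma_k=\infty$, the limit is $0$. □

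The next lemma is deterministic.

**Lemma 6.** *Let $F,G\colon\mathcal X\to\mathbb R$ be continuous, with $G\ge0$ and $S=\{G=0\}$ finite. Suppose that $z_n\in\mathcal X$ satisfies, for some $L>0$,*

$$\|z_{n+1}-z_n\|\le L\gamma_{n+1},\qquad F(z_{n+1})-F(z_n)=\gamma_{n+1}\big[G(z_n)+o(1)\big].\tag{A.1}$$

*Then $z_n$ converges.*

*Proof.* Let $S_\rho$ be the open $\rho$-neighborhood of $S$. By compactness, $G$ is bounded away from $0$ outside $S_\rho$. So there is $c_\rho>0$ such that, for all large $n$,

$$z_n\notin S_\rho\ \Longrightarrow\ F(z_{n+1})-F(z_n)\ge c_\rho\gamma_{n+1}.\tag{A.2}$$

Since $F$ is bounded and $\sum_n\gamma_n=\infty$, the sequence visits every $S_\rho$ infinitely often. It therefore has cluster points in $S$. Let $s$ be one of these with the largest value of $F$.

Suppose that $z_n\not\to s$. Choose $r>0$ such that $\|z_n-s\|>2r$ infinitely often and no other point of $S$ is within $3r$ of $s$. Fix $\rho\in(0,r)$. Starting from an arbitrarily late visit to the open $\rho$-ball around $s$, define:

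- $m$, the next time with $\|z_m-s\|>2r$;
- $j$, the last time before $m$ with $\|z_j-s\|<\rho$;
- $k$, the first time from $m$ on with $z_k\in S_\rho$.

For $j<n<k$ we have $z_n\notin S_\rho$, so each of these steps increases $F$. Between times $j$ and $m$, the sequence crosses the shell $\{r\le\|z-s\|\le2r\}$, which is disjoint from $S_r$. Once all steps are shorter than $r/2$, those starting in the shell have total length at least $r/2$. Their step-sizes thus sum to at least $r/(2L)$. Applying (A.2) with radius $r$ to these steps gives

$$F(z_k)\ge F(z_{j+1})+\eta,\qquad \eta=c_r\,r/(2L),$$

where $\eta$ does not depend on $\rho$.

Now let $\rho\to0$ and $j\to\infty$. Then $z_{j+1}\to s$, and a subsequence of the points $z_k$ tends to some $s'\in S$. This is a cluster point with $F(s')\ge F(s)+\eta$, contrary to the choice of $s$. □

We state the last step for variable exploration, so that it also covers Theorem 4.

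**Proposition 7.** *Let $\Gamma$ be a potential game. Suppose that $\varepsilon_n\to\varepsilon\in[0,1)$, that $\Gamma_\varepsilon$ is generic, and that* (M) *holds. Then, almost surely, $Z(n)$ converges to a Nash equilibrium $z^*$ of $\Gamma_\varepsilon$, and*

$$\frac{\log Z_{i\alpha}(n)}{\tau_n}\to w_{i\alpha}(z^*)-\max_{\alpha'}w_{i\alpha'}(z^*)\quad\text{for all } i,\alpha.\tag{A.3}$$

*Proof.* By Lemma 5, we may fix a sample path on which $R(n)\to0$. Put $y_n=Y(n)-R(n)$ and $z_n=\Lambda(y_n)$. Since $\Lambda$ is Lipschitz, $Z(n)-z_n\to0$, and so $X(n)-P_\varepsilon(z_n)\to0$. Hence (3.3) becomes

$$y_{n+1}-y_n=\gamma_{n+1}\big[w(z_n)+o(1)\big].\tag{A.4}$$

Let $F=f\circ P_\varepsilon$ and $\Phi=F\circ\Lambda$. At $z=\Lambda(y)$ we have $\partial\Lambda_i/\partial y_{i\alpha}=z_{i\alpha}(e_\alpha-z_i)$, where $e_\alpha$ is the vertex of action $\alpha$. The function $F$ is affine in $z_i$ and is a potential of $\Gamma_\varepsilon$, so its derivative in the direction $e_\alpha-z_i$ is the gain (2.2). Therefore

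$$\frac{\partial\Phi}{\partial y_{i\alpha}}=(1-\varepsilon)\,z_{i\alpha}\big[w_{i\alpha}(z)-\langle w_i(z),z_i\rangle\big],$$

and

$$\langle\nabla\Phi(y),w(z)\rangle=(1-\varepsilon)\sum_{i,\alpha}z_{i\alpha}\big[w_{i\alpha}(z)-\langle w_i(z),z_i\rangle\big]^2=:G(z).$$

The zeros of $G$ in $\mathcal X$ are the restricted equilibria of $\Gamma_\varepsilon$, so there are finitely many. The second derivatives of $\Phi$ are polynomials in $z$, so they are bounded. Taylor's formula and (A.4) now give the second part of (A.1). The first part follows from (A.4) because $w$ is bounded and $\Lambda$ is Lipschitz. By Lemma 6, $z_n$ converges to some $z^*$, and so does $Z(n)$.

Sum (A.4) and divide by $\tau_n$. Since $w(z_n)\to w(z^*)$ and $R(n)\to0$, we obtain $Y(n)/\tau_n\to w(z^*)$. This proves (A.3), because

$$\log Z_{i\alpha}(n)=Y_{i\alpha}(n)-\max_{\alpha'}Y_{i\alpha'}(n)+O(1).$$

If $z^*_{i\alpha}>0$, the left side of (A.3) tends to $0$, so $\alpha$ is a best reply. Thus $z^*$ is a Nash equilibrium of $\Gamma_\varepsilon$. □

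*Proof of Theorem 1 (Part 1).* Since $\beta(q+1)>1$, we can choose $p\in(2,2q)$ with $\beta(1+p/2)>1$. By (H2),

$$\mathbb E[\|\xi_i(n)\|_\infty^p\mid\mathcal F_{n-1}]\le1+A\int_1^\infty t^{-2q/p}\,dt<\infty .$$

The difference $U(n)-\xi(n)=v(\alpha(n))-v(X(n-1))$ is bounded and has conditional mean zero. Together with (H1), this gives (M) with $m_n$ constant.

By Proposition 7, $X(n)\to x^*=P_\varepsilon(z^*)$, where $z_i^*$ is supported on the maximizers of $w_i(z^*)=v_i(x^*)$. Consequently

$$u_i(x^*)=(1-\varepsilon)\max_\alpha v_{i\alpha}(x^*)+\varepsilon\langle v_i(x^*),\mathrm{unif}_i\rangle\ge\max_\alpha v_{i\alpha}(x^*)-\varepsilon D.\qquad\square$$

*Proof of Theorem 1 (Part 2).* Since $P_\varepsilon$ is injective, $z^*=\hat\alpha$. This pure equilibrium of the generic game $\Gamma_\varepsilon$ is strict, so the limit in (A.3) is negative for every $\alpha\ne\hat\alpha_i$. Hence $1-Z_{i\hat\alpha_i}(n)\le be^{-c\tau_n}$ for suitable $b,c>0$. Then (3.1) follows from $X_{i\hat\alpha_i}\ge(1-\varepsilon)Z_{i\hat\alpha_i}$.

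A profile drawn from $x^*$ differs from $\hat\alpha$ with probability at most $N\varepsilon$, so $|v_{i\alpha}(x^*)-v_{i\alpha}(\hat\alpha)|\le N\varepsilon D$. If $\varepsilon<\Delta/(2ND)$, then for $\alpha\neq\hat\alpha_i$,

$$v_{i\hat\alpha_i}(\hat\alpha)-v_{i\alpha}(\hat\alpha)\ge-2N\varepsilon D>-\Delta .$$

The left side has absolute value at least $\Delta$, so it is positive. □

Corollary 2 is the case $\varepsilon=0$, together with $\tau_n\ge n\gamma_n$.

## B Learning with bandit feedback

*Proof of Theorem 4.* Let $u_{\max}=\max_i\max|u_i|$. Action $\alpha$ is drawn with probability $X_{i\alpha}(n-1)\ge\varepsilon_n/|\mathcal A_i|$, so

$$\mathbb E[|\hat v_{i\alpha}(n)|^p\mid\mathcal F_{n-1}]\le u_{\max}^p\,X_{i\alpha}(n-1)^{1-p}\le u_{\max}^p\,(|\mathcal A_i|/\varepsilon_n)^{p-1}.$$

The estimator is unbiased and $v$ is bounded. So (4.2) gives (M) with $m_n=O(\varepsilon_n^{1-p})$. Apply Proposition 7 with $\varepsilon=0$, and note that $X(n)-Z(n)\to0$. □

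## C The genericity assumption

This appendix shows that our hypothesis holds for almost every game, and that the clarifications made in the introduction are needed. The first argument is the usual application of Sard's theorem, as in [17, 18]. We also use two facts from [19]: sets defined by first-order formulas over the reals are semialgebraic, and semialgebraic sets have finitely many connected components.

**Proposition 8.** *For each $\varepsilon\in[0,1)$, the game $\Gamma_\varepsilon$ is generic for almost every potential $f\in\mathbb R^{\mathcal A}$. For almost every $f$, it is generic for $\varepsilon=0$ and for all but finitely many $\varepsilon\in(0,1)$.*

*Proof.* The restricted equilibria with a given support are the critical points of $f$ on the corresponding open face of $\mathcal X$. Apply Sard's theorem to the gradient of $f$ along each face. For almost every vector $c$, the critical points of $f(x)+\langle c,x\rangle$ on that face are nondegenerate, hence isolated. They form a semialgebraic set, so they are finite in number.

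The set of nongeneric potentials is semialgebraic, and we have shown that $f+\langle c,\cdot\rangle$ avoids it for every $f$ and almost every $c$. By Fubini's theorem, it is null. The map $f\mapsto f\circ P_\varepsilon$ is a linear automorphism of $\mathbb R^{\mathcal A}$, which proves the first claim. By Fubini again, for almost every $f$ the exceptional values of $\varepsilon$ form a null set. This set is semialgebraic, hence finite. □

**Example 9 (the restrictions on $\varepsilon$ are needed).** Consider two players with actions $\{a,b\}$ and common payoff

$$f(a,a)=5,\qquad f(b,a)=4,\qquad f(a,b)=0,\qquad f(b,b)=3 .$$

This game is generic, and its only Nash equilibrium is $(a,a)$. Take semi-bandit feedback with $\xi=0$. For player 2, action $a$ always beats $b$ by at least $1$, so $X_{2b}(n)=\varepsilon/2+O(e^{-\tau_n})$. The difference $Y_{1a}-Y_{1b}$ has increments $\gamma_n$ or $-3\gamma_n$, with conditional mean $\gamma_n[1-2\varepsilon+O(e^{-\tau_{n-1}})]$.

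If $\varepsilon\in(1/2,1)$, then $\Gamma_\varepsilon$ is generic with unique equilibrium $(b,a)$. Play converges to $P_\varepsilon(b,a)$, although $(b,a)$ is not an equilibrium of $\Gamma$.

If $\varepsilon=1/2$ and $\gamma_n=n^{-1/2}$, the conditional means are summable, while the conditional variances are asymptotic to $3/n$. A martingale with bounded increments and infinite total conditional variance almost surely has $\limsup=+\infty$ and $\liminf=-\infty$ ([20, §12.13] and [21, Theorem 4.3.1]). So $X_1(n)$ does not converge. A similar random walk appears in [7, Example 1].

Both phenomena persist in all nearby potential games, with a threshold near $1/2$. No genericity assumption on $\Gamma$ alone can exclude them.

**Example 10 (a robust Nash set is not enough).** In [1], generic games are described informally as those whose Nash equilibria are neither created nor destroyed by small payoff changes. Corollary 2 fails under this literal reading. As in [8], the mechanism is that a currently profitable action keeps a low cumulative score.

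Players 1 and 2 choose signs $a,b\in\{+,-\}$, and player 3 chooses $d\in\{+,-,0\}$. The common payoff is $0$ if $d=0$. Otherwise it is $1$ if $a=b=d$, it is $-3$ if $a=b\ne d$, and it is $2$ if $a\ne b$.

Let $s,t,m$ be the probabilities that $(a,b)=(+,+)$, that $(a,b)=(-,-)$, and that $a\neq b$. By symmetry assume $s\ge t$. Independence gives $m\ge2\sqrt{st}\ge2t$, so $d=+$ earns $s-3t+2m\ge s+m/2\ge1/2$. Hence $0$ is never a best reply, here or in any nearby game.

Almost every common-payoff game is regular [18], meaning in particular that it has finitely many equilibria, each persisting uniquely under small payoff changes. Perturb the eight nonzero payoffs by at most $1/100$ to make the subgame without action $0$ regular. The full game then fits the informal description.

Take $\varepsilon=0$ and $\gamma_n=n^{-1/3}$, and call $\{2^k\le n<2^{k+1}\}$ *epoch $k$*. Define a martingale $W_n$ that is $0$ before epoch $k_0$. In each epoch $k\ge k_0$, it takes fair steps $\pm2^{-k/3}$ until $(-1)^kW_n\ge k$, and then rests. A simple random walk fails to reach level $h\ge1$ within $\ell$ steps with probability $O(h/\sqrt\ell)$. So, if the earlier targets were reached, target $k$ takes more than $2^{5k/6}$ steps with probability $O(k2^{-k/12})$. For large $k_0$, the event $E$ that this never happens has probability at least $1/2$.

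Let $\hat v(n)$ be $v(X(n-1))$ with $(W_n-W_{n-1})/\gamma_n$ added to the $+$ components of players 1 and 2. The resulting $\xi$ is bounded and satisfies (H1). Start all scores at $0$, except $Y_{3,\pm}(0)=-M$. For $i=1,2$,

$$Y_{i,+}(n)-Y_{i,-}(n)=W_n+\theta_i(n),\qquad|\theta_i(n)|\le6\sum_{j\le n}\gamma_j\big(1-X_{3,0}(j-1)\big).$$

Work on $E$, and suppose that $|\theta_i(j)|\le1$ for $j<n$. Let $T_k$ be the sum of the step-sizes in epoch $k$, so that $T_{k+1}/T_k\to2^{2/3}<2$. Up to time $n$, outside initial stages of total weight $o(T_k)$, both players choose the sign $(-1)^k$ in epoch $k$ with probability $1-O(e^{-k})$. For large $k$, each sign then earns player 3 at most $1.1$ and at most $-2.9$ in alternate epochs. Since $2\cdot1.1<2.9$, summing over pairs of epochs gives

$$Y_{3,\pm}(j)\le-M+C-c\tau_j\quad\text{for } j\le n,$$

with deterministic $C,c>0$ independent of $M$ and $n$. As $Y_{3,0}\equiv0$, we get $|\theta_i(n)|\le12e^{C-M}\sum_j\gamma_je^{-c\tau_{j-1}}\le1$ for large $M$. By induction, these bounds hold for all $n$. Thus, on $E$, $X_1(n)$ oscillates forever and $X_{3,0}(n)\to1$, although $0$ is never a best reply.

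## References

[1] J. Cohen, A. Héliou, P. Mertikopoulos. Learning with bandit feedback in potential games. *NIPS*, 2017.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[3] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[4] G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. *NIPS*, 2017.

[5] P. Coucheney, B. Gaujal, P. Mertikopoulos. Penalty-regulated dynamics and robust learning procedures in games. *Math. Oper. Res.* 40, 2015.

[6] P. Mertikopoulos, Y.-P. Hsieh, V. Cevher. A unified stochastic approximation framework for learning in games. arXiv:2206.03922.

[7] M. D'Andrea, F. Gensbittel, J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676.

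[8] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.

[9] L. Ljung. Strong convergence of a stochastic approximation algorithm. *Ann. Statist.* 6, 680–696, 1978.

[10] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni. Weighted averaging and stochastic approximation. *Math. Control Signals Systems* 10, 41–60, 1997.

[11] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, Academic Press, 1971.

[12] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[13] B. Delyon. General results on the convergence of stochastic algorithms. *IEEE Trans. Automat. Control* 41, 1996.

[14] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 627–642, 2000.

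[15] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[16] D. Monderer, L. S. Shapley. Potential games. *Games Econom. Behav.* 14, 124–143, 1996.

[17] J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *Internat. J. Game Theory* 2, 1973.

[18] B. Swenson, R. Murray, S. Kar. Regular potential games. arXiv:1707.06466.

[19] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[21] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
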